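# A pigeonhole proof of the row space bound for repeated block diagonal sketches

Claude

*Autonomous unpublished manuscript*

## I. Aperture coding and sketching

This note gives a one-paragraph proof of a theorem of Srinivasa, Davenport and Romberg [1]. In their setting, an antenna array probes a scene at several frequencies and records a few linear combinations of its outputs. The weights, called *aperture codes*, are the same at every frequency. The theorem concerns exact rank. It says that Gaussian codes almost surely preserve the row space of a fixed imaging operator, provided that there are at least as many codes as the largest increase in rank caused by adding one frequency.

For a single frequency, this is the familiar exact-rank case of Gaussian range finding [3]. The general statement appears without proof in [1], in terms of a block triangular factorization of the operator. The longer paper [2] sets up the same factorization. The shortest earlier argument I know has three steps: factor the operator, apply the theorem that a Gaussian matrix almost surely preserves the rank of a fixed matrix of sufficiently small rank, and compute the rank of the resulting block triangular product. I believe this is essentially the argument of [2]. I could consult that paper only as far as its factorization (5.6), so my claim of simplicity is made against the argument just described.

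The proof below uses no factorization, determinant, rotation invariance or theorem on random matrices. If the codes miss a scene, the pigeonhole principle shows that some code annihilates a nonzero subspace determined by the earlier codes. Ruling this out requires only that a scalar Gaussian has no atoms. The same lines cover real and complex operators.

Two ideas are borrowed. Ordering the frequencies and counting what each one adds is due to [1], [2]. Exposing random rows one at a time is a classical device in the study of singular random matrices; see, for example, [4]. No result from these papers is assumed.

## II. Problem formulation

Let $\mathbb F$ be $\mathbb R$ or $\mathbb C$, and let $A_1,\dots,A_k\in\mathbb F^{m\times n}$ be fixed matrices, one for each frequency. The codes $g_1^T,\dots,g_l^T$ are the rows of $\phi\in\mathbb F^{l\times m}$. With the repeated block diagonal (RBD) matrix $\Phi=\operatorname{diag}(\phi,\dots,\phi)$, the full and sketched operators are

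$$
A=\begin{bmatrix}A_1\\ \vdots\\ A_k\end{bmatrix},
\qquad
Y=\Phi A=\begin{bmatrix}\phi A_1\\ \vdots\\ \phi A_k\end{bmatrix}. \tag{1}
$$

The sketch *captures the row space* of $A$ if $\|(I-P_{Y^*})A^*\|=0$, where $P_{Y^*}$ is the orthogonal projection onto the range of $Y^*$. Taking orthogonal complements turns this condition into $\ker Y\subseteq\ker A$. The reverse inclusion always holds, so the condition is

$$
\ker Y=\ker A. \tag{2}
$$

Let $N_i=\{x: A_1x=\dots=A_ix=0\}$ be the space of scenes invisible at the first $i$ frequencies, with $N_0=\mathbb F^n$. The number of dimensions that $A_i$ adds to the row space of the earlier blocks is

$$
d_i=\dim N_{i-1}-\dim N_i\qquad(1\le i\le k). \tag{3}
$$

Thus $\sum_{i=1}^k d_i=\operatorname{rank}A$. As in [1], write $d_0=\max_{1\le i\le k}d_i$.

To match notation, [1] writes $A_i=\sum_{j=1}^{i}C_{ij}V_j^T$, where $[V_0\ V_1\ \cdots\ V_k]$ is orthonormal and each $C_{ii}$ has full column rank, and takes $d_i$ to be the number of columns of $V_i$. Reading these equations in order gives $N_i=\{x:V_1^Tx=0,\dots,V_i^Tx=0\}$, so that definition agrees with (3).

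## III. Results

The only probabilistic fact needed is that a real or complex standard Gaussian vector $g$ satisfies

$$
\mathbb P(g^Tw=0)=0\qquad\text{for each fixed }w\ne0. \tag{4}
$$

Indeed, choose a coordinate where $w$ is nonzero and fix all the other coordinates of $g$. At most one value of the remaining coordinate solves $g^Tw=0$.

**Theorem 1** (Theorem 1 of [1]). *Let $A$ be a fixed real or complex matrix as in (1), and let $\phi$ have independent standard Gaussian entries. If $l\ge d_0$, then $\Phi$ captures the row space of $A$ with probability one. In particular, the number of codes needed is at most $\max_i d_i$.*

*Proof.* For $1\le i\le k$ and $0\le j\le l$, put

$$
W_{i,j}=\{w\in A_iN_{i-1}:\ g_1^Tw=\dots=g_j^Tw=0\}.
$$

The restriction of $A_i$ to $N_{i-1}$ has kernel $N_i$, so $W_{i,0}=A_iN_{i-1}$ has dimension $d_i\le l$. Suppose that some $x$ has $Yx=0$ and $Ax\neq0$, and take the first $i$ with $A_ix\ne0$. This nonzero vector lies in each of the $l+1$ spaces

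$$
W_{i,0}\supseteq W_{i,1}\supseteq\dots\supseteq W_{i,l}. \tag{5}
$$

Their dimensions therefore lie in $\{1,\dots,l\}$, and the pigeonhole principle gives a $j\ge1$ with

$$
W_{i,j-1}=W_{i,j}\neq\{0\}. \tag{6}
$$

For a fixed pair $(i,j)$, the event (6) says that $g_j^T$ annihilates a nonzero space determined by $g_1,\dots,g_{j-1}$. Conditioning on those codes and applying (4) shows that this event has probability zero. There are only $kl$ pairs, so (2) holds almost surely. ∎

The events (6) do not involve $x$, so the conclusion holds for all scenes at once. The repetition of $\phi$ causes no difficulty, since a union bound needs no independence between frequencies.

In [1], the theorem is accompanied by two assertions: the bound is attained when the blocks have orthogonal row spaces, and far fewer codes can suffice otherwise. Both have direct proofs.

**Proposition 2.**

*(a) If the row spaces of the $A_i$ are mutually orthogonal and $l<d_0$, then no choice of $\phi$ captures the row space of $A$.*

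*(b) For every $m$, there is an $A$ with $k=n=m$ such that $d_0=m$ in every ordering of the blocks, yet one Gaussian code almost surely captures the row space.*

*Proof.* (a) Orthogonality gives $\operatorname{rank}A_i=d_i$. Hence

$$
\operatorname{rank}Y\le\sum_{i=1}^k\min(l,d_i)<\sum_{i=1}^k d_i=\operatorname{rank}A.
$$

(b) Take $A_i=D^{i-1}$, where $D=\operatorname{diag}(1,2,\dots,m)$. Every block is invertible, so $d_0=m$ in every ordering. For a single code $g$, the matrix $Y$ is the Vandermonde matrix $(t^{i-1})_{i,t=1}^m$ multiplied by $\operatorname{diag}(g)$. It is invertible whenever $g$ has no zero entry. ∎

Since the proof of Theorem 1 uses the distribution of each code only through (4), it also gives a bound for discrete weights.

**Proposition 3.** *Let $A$ be fixed and $l\ge d_0$. Suppose that the codes are independent and that $\mathbb P(g_j^Tw=0)\le p$ for every $j$ and every fixed $w\neq0$. Then*

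$$
\mathbb P(\ker Y\ne\ker A)\le\sum_{\substack{1\le i\le k\\ d_i\ge1}}\binom{l}{d_i-1}\,p^{\,l-d_i+1}. \tag{7}
$$

*For independent uniform $\pm1$ entries, one may take $p=1/2$.*

*Proof.* If the kernels differ, some chain (5) starts at dimension $d_i\geq 1$ and never reaches zero. It has at most $d_i-1$ strict inclusions, so (6) holds for at least $s=l-d_i+1$ values of $j$. Each event (6) is determined by $g_1,\dots,g_j$ and has probability at most $p$ given $g_1,\dots,g_{j-1}$. For fixed $i$, any prescribed $s$ of these events therefore occur together with probability at most $p^s$. Summing over the $\binom ls$ choices and over $i$ gives (7). For random signs, the argument for (4) gives $p=1/2$. ∎

For imaging with noiseless data $y=Ax_0$, the full and sketched least squares problems have solution sets $x_0+\ker A$ and $x_0+\ker Y$. Under the hypotheses of Theorem 1, these sets almost surely coincide for every $x_0$. If the row spaces are exactly nested, with ranks $r_1\le\dots\le r_k$, then $\max(r_1,\,r_2-r_1,\dots,r_k-r_{k-1})$ Gaussian codes suffice. Like the theorem in [1], these statements concern exact rank. No claim is made here about noise or approximately low-rank operators.
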